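# A Three-Series Theorem for Learning Error Decay in Well-Specified Bayesian Sequential Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the learning error of an approximate Bayesian sequential learning method, that is, its distance to the true posterior, tends to zero. We assume that the data are generated by the model, that the transition and observation densities are positive, and that the approximate parameter marginals are absolutely continuous with respect to the prior.

Each incremental error is split into a parameter bias $\alpha_k$, a conditional state bias $\beta_k$ and a sampling noise $\sigma_k$. Suppose that the parameter is identifiable and that the state dynamics satisfy Dobrushin's condition, which is vacuous in inverse problems. On the event $\sum_k(\alpha_k+\beta_k^2+\sigma_k^2)<\infty$, the total variation and Hellinger learning errors then tend almost surely either to 0 or to 1. The limit is 0 exactly when the method's cumulative log-evidence stays within a bounded distance of the exact one.

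The three series are sharp in every such model whose parameter prior has no atoms and whose state, if there is one, influences the next observation. For any tolerances that make one series diverge, some method meets them and its error almost surely does not decay.

We also prove a high-probability error bound that holds at all steps until the accumulated incremental errors exceed a chosen budget. It involves no true posterior and no exponential factor.

## 1 Introduction

Bayesian sequential learning (BSL) turns a prior $P_0$ into posteriors $P_k=F_k(P_{k-1})$, one observation at a time. The unknown is a static parameter in inverse problems (IP), a moving state in state estimation (SE), and both in parameter-state estimation (PS).

A practical method holds an approximation $Q_{k-1}$. Its exact update $Q_k^*=F_k(Q_{k-1})$ is again intractable and is replaced by some $Q_k$. Following Wang and Gorodetsky (2025), we call $d(Q_k^*,Q_k)$ the *incremental approximation error* and $d(P_k,Q_k)$ the *learning error*.

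Wang and Gorodetsky bound the learning error of an arbitrary method by its incremental errors, and their Question 4 asks when it decays. Their bounds cannot show decay, because they multiply one Lipschitz constant per step. That constant is at least 1 in total variation (TV) and at least 2 in Hellinger distance. Their sufficient conditions for error reduction concern a single step and involve the unknown $P_{k-1}$. Contraction arguments from filtering do not settle the matter either, since a static parameter has no dynamics that could mix an error away.

We address three questions.

**QUESTION A (long-run accuracy).** Is there a bound, computed from the run itself, that remains informative over many steps?

**QUESTION B (limiting behavior).** What can the learning error converge to, and what decides the limit?

**QUESTION C (decay).** Exactly which tolerances on the incremental errors guarantee decay?

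### 1.1 Contributions

All results assume model-generated data, positive densities, and absolutely continuous parameter marginals.

1. **A bound without exponential growth.** Theorem 1 bounds the squared learning error, in mean and with high probability, by the sum of one cost per step. Under Dobrushin's condition the cost is at most a constant times $\alpha_k+\beta_k^2+\sigma_k^2$. A systematic error in the conditional state law is thus charged quadratically, like unbiased noise. Without that condition the bound holds with the whole bias charged linearly.

2. **A zero–one law.** Suppose that exact learning forgets absolutely continuous changes of its prior. By Theorem 2, a finite total cost forces the learning error to tend to 0 or to 1, and the cumulative evidence decides which. The hypothesis on the model is also necessary.

3. **A necessary and sufficient condition for decay.** Theorem 3 treats identifiable models with an atomless parameter prior and, if there is a state, Dobrushin dynamics and a visible state. In each such model, decay can be guaranteed with probability arbitrarily close to one, after enough exact initial steps, if and only if all three series of tolerances converge.

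### 1.2 Related work

#### 1.2.1 Accumulation of approximation errors

The one-step estimates of Sprungk (2020) and Wang and Gorodetsky (2025) hold for each fixed data set. Iterating estimates of this kind gives constants that can grow exponentially with the horizon, as in Zhao and Cui (2024) and Carrillo et al. (2024).

Time-uniform bounds are known under mixing or stability hypotheses on the whole unknown; see Boyen and Koller (1998), Le Gland and Oudjane (2004), and Del Moral and Gerber (2026). González et al. (2026) use an almost-supermartingale argument for misspecified filters under a non-expansivity hypothesis.

Averaging over the data to remove exponential growth is an older idea. McAllester and Singh (1999) prove a fixed-time bound on the expected $L^1$ error, linear in the horizon, for finite partially observed decision processes. Theirs is the closest predecessor of Theorem 1. Monotonicity in the mean under exact updates is known for relative entropy (Clark, Ocone and Coumarbatch, 1999) and for fidelity (Rouchon, 2011).

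The main new ingredient here is Lemma 3, which charges the state bias quadratically even when the current learning error is large.

#### 1.2.2 Merging of posteriors

For exact updating, merging goes back to Doob (1949) and Blackwell and Dubins (1962). Its filtering counterpart is studied by van Handel (2009). Square-summable Hellinger distances govern the dichotomies of Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977), which inspired our proofs. The name of Theorem 3 is borrowed from Kolmogorov.

For approximate updating, Opper (1998) argued that Gaussian online learning is asymptotically efficient. Lee et al. (2026) prove an online Bernstein–von Mises theorem under local regularity and a warm start. Ohn (2026) bounds the predictive regret of approximate posteriors under curvature conditions. These last two works give rates, which we do not. We know of no earlier zero–one law, or necessary and sufficient tolerance condition, for the decay of the learning error.

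### 1.3 Organization of the paper

Section 2 fixes the setting and Section 3 states the theorems. Section 4 discusses their consequences and limits. Section 5 treats online variational inference (VI), Section 6 gives a borderline example, and Section 7 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation and distances

We write $|\mu|$ for the mass of a finite measure and $\|\cdot\|$ for the total variation norm. For probability measures, put $\rho=\int\sqrt{d\mu\,d\mu'}$, $d_H^2=1-\rho$ and $d_{TV}=\frac12\|\mu-\mu'\|$. Then

$$d_H^2\le d_{TV}\le\sqrt{1-\rho^2}\le\sqrt2\,d_H.$$

Convergence to 0, and convergence to 1, therefore mean the same in both distances. The letter $d$ stands for either. On a space of diameter $D$, our upper bounds transfer to the Wasserstein distance through $W_1\le D\,d_{TV}$.

### 2.2 Problem statement

The parameter $W$ and the states $X_k$ take values in Polish spaces $\mathcal W$ and $\mathcal X$. Write $\bar X_k=(X_k,W)$, with $\bar X_0\sim P_0$.

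Given the past, $X_k$ has density $T_k(\cdot,X_{k-1},W)$ with respect to a $\sigma$-finite measure $\nu$. Given the past and $X_k$, the observation $Y_k$ has density $h_k(\cdot,X_k,W)$ with respect to a $\sigma$-finite measure $\lambda$. The case IP arises when $\mathcal X$ is a single point, and SE when $\mathcal W$ is.

For a finite measure $\mu$ on $\mathcal X\times\mathcal W$, let $\mu T_k$ be its image under the transition. Define

$$\tilde F_k\mu=h_k(Y_k,\cdot)\,(\mu T_k),\qquad Z_k(\mu)=|\tilde F_k\mu|,\qquad F_k\mu=\tilde F_k\mu/Z_k(\mu).$$

The number $Z_k(\mu)$ is the *evidence*. A lowercase letter denotes a parameter marginal and a superscript $w$ denotes a conditional state law, so that $P_k(dx,dw)=p_k(dw)P_k^w(dx)$.

The *Dobrushin coefficient* of the state dynamics is

$$\eta=1-\sup_{k,w,x,x'}d_{TV}\big(T_k(\cdot,x,w),T_k(\cdot,x',w)\big).$$

Dobrushin's condition is $\eta>0$. In IP we have $\eta=1$. The condition also holds for a uniformly bounded drift plus Gaussian noise of fixed nondegenerate covariance. It places no restriction on the observations.

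### 2.3 Approximate methods and their errors

A *method* sets $Q_0=P_0$ and chooses $Q_k$ as a measurable function of $Y_{1:k}$ and seeds $\xi_{1:k}$. The seeds are independent of each other and of the model. Let

$$\mathcal F_k=\sigma(Y_{1:k},\xi_{1:k-1}),\qquad Q_k^*=F_k(Q_{k-1}),\qquad \bar Q_k=\mathbb E[Q_k\mid\mathcal F_k].$$

For a deterministic method, $\bar Q_k=Q_k$.

**Definition 1 (Three incremental errors).** The parameter bias, state bias and noise of step $k$ are given by

$$\alpha_k=d_{TV}(q_k^*,\bar q_k),\qquad \beta_k^2=\int d_H^2(Q_k^{*w},\bar Q_k^w)\,(q_k^*\wedge\bar q_k)(dw),\qquad \sigma_k^2=\mathbb E[d_H^2(Q_k,\bar Q_k)\mid\mathcal F_k].$$

**Definition 2 (Cost and evidence ratio).** Put

$$c_k=\min\Big\{d_{TV}(Q_k^*,\bar Q_k),\ \alpha_k+\frac{10}{\eta}\beta_k^2\Big\}+4\sigma_k^2,\qquad C_k=\sum_{j\le k}c_j,\qquad \Lambda_k=\prod_{j\le k}\frac{Z_j(Q_{j-1})}{Z_j(P_{j-1})}.$$

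If $\eta=0$, the second entry of the minimum is omitted.

The costs do not involve the true posteriors. If $\eta>0$, convergence of $\sum\alpha_k$, $\sum\beta_k^2$ and $\sum\sigma_k^2$ implies $C_\infty<\infty$.

## 3 Main results

### 3.1 Assumptions

The first two assumptions are in force throughout.

**Assumption A.1 (Model).** The data are generated by the model of Section 2.2, and $T_k>0$ and $h_k>0$ everywhere.

**Assumption A.2 (Method).** Almost surely, $q_k\ll p_0$ for all $k$.

All updates are then almost surely well defined, and $Q_k^*\ll P_k$. The process $\Lambda_k$ is a positive martingale, so it has a finite limit $\Lambda_\infty\ge0$.

**Assumption A.3 (Exact learning forgets).** For every $m\ge1$ and every bounded measurable $f=f(Y_{1:m},\bar X_m)$,

$$\mathbb E\,\big|\mathbb E[f\mid Y_{1:k},\bar X_k]-\mathbb E[f\mid Y_{1:k}]\big|\longrightarrow0\qquad(k\to\infty).$$

This is the usual stability in mean of the exact filter when $P_m$ is replaced by a law with bounded density relative to it. Call $W$ *identifiable* if it is almost surely a measurable function of $(Y_1,Y_2,\dots)$.

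**Proposition 1.** If $\eta>0$, then A.3 holds if and only if $W$ is identifiable.

*Proof.* See Appendix B.1.

The last two assumptions are used only for the converse in Theorem 3.

**Assumption A.4 (Continuous parameter).** The prior marginal $p_0$ has no atoms.

**Assumption A.5 (Visible state).** There are measurable functions $\gamma(w)>0$, $x_k'(w)$ and $x_k''(w)$ with the following property. For all $k$ and $w$, the laws of $Y_{k+1}$ given $\bar X_k=(x_k'(w),w)$ and given $\bar X_k=(x_k''(w),w)$ are at Hellinger distance at least $2\gamma(w)$.

### 3.2 Learning error bounds

**Theorem 1.** Assume A.1 and A.2. Fix $B\ge0$ and $\delta\in(0,1)$.

(a) For every $k$, $\ \mathbb E\,d^2(P_k,Q_k^*)\le12\,\mathbb E\,C_{k-1}$.

(b) With probability at least $1-\delta$, simultaneously for all $k$ with $C_{k-1}\le B$,

$$d(P_k,Q_k)\le\sqrt{12B/\delta}+d(Q_k^*,Q_k).$$

(c) $\mathbb P(\Lambda_\infty=0,\ C_\infty\le B)\le12B$.

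*Proof.* See Appendix A.

Part (b) uses the costs actually incurred on the observed data. A method whose only error is a state bias of size $\beta$ per step stays accurate for order $\eta/\beta^2$ steps. Adding its errors linearly would give only order $1/\beta$.

### 3.3 A zero–one law

**Theorem 2.** Assume A.1 and A.2.

(a) If A.3 holds, then almost surely on the event $\{C_\infty<\infty\}$,

$$\lim_{k\to\infty}d(P_k,Q_k)=\begin{cases}0&\text{if }\Lambda_\infty>0,\\ 1&\text{if }\Lambda_\infty=0.\end{cases}$$

(b) If A.3 fails, there is a method, exact at every step but one, whose learning error tends neither to 0 nor to 1 with positive probability.

*Proof.* See Appendix B.2.

The event $\Lambda_\infty>0$ says that the method's cumulative log-evidence differs from the exact one by a bounded amount. Under the hypotheses of (a), bounded predictive regret is therefore equivalent to recovering the whole posterior in total variation. Moreover, if the error stays below $0.99$ along a subsequence, it tends to zero.

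### 3.4 The three-series theorem

Fix deterministic tolerances $a_k,b_k,s_k\in[0,1]$. Consider all methods that satisfy A.2, are exact at steps $1,\dots,m$, and obey

$$\alpha_k\le a_k,\qquad\beta_k\le b_k,\qquad\sigma_k\le s_k\qquad\text{almost surely for all }k.$$

Let $\pi_m$ be the infimum of $\mathbb P(d(P_k,Q_k)\to0)$ over these methods.

**Theorem 3.** Assume A.1, A.4, $\eta>0$, and that $W$ is identifiable. In PS assume A.5, and in IP put $b_k=0$. Then

$$\lim_{m\to\infty}\pi_m=1\quad\Longleftrightarrow\quad\sum_ka_k<\infty,\quad\sum_kb_k^2<\infty,\quad\sum_ks_k^2<\infty.$$

More precisely:

(a) $\pi_m\ge1-12\sum_{k>m}(a_k+10b_k^2/\eta+4s_k^2)$.

(b) If one of the series diverges, then for every $m$ some method in the class has $\limsup_kd(P_k,Q_k)=1$ almost surely. In particular, $\pi_m=0$.

(c) If $\sum a_k=\infty$, the method in (b) can be deterministic, with $|\log(dQ_k/dQ_k^*)|\le a_k$ everywhere and $d_H(Q_k^*,Q_k)\le a_k$.

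*Proof.* See Appendix C.

For deterministic methods in an identifiable inverse problem with an atomless prior, the criterion is thus summability of the incremental tolerances. By (c), it is the same whether they are measured in TV or in Hellinger distance.

## 4 Discussion

### 4.1 Why errors disappear

In an inverse problem, an early error multiplies all later posteriors by a fixed function of $w$, up to normalization. As the data identify $W$, this function becomes nearly constant under the posterior. If the constant is positive, normalization removes it. If it is zero, the true parameter has been lost.

The second outcome cannot be excluded by small tolerances. Assume A.3 and A.4, and let a deterministic method discard parameter mass $a_k<1$ at step $k$, with $\sum a_k<\infty$. Its error tends to 1 with probability exactly $1-\prod_k(1-a_k)$; see Appendix C.1. Theorem 1(c) is therefore optimal up to a constant.

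### 4.2 Choosing among methods by their evidence

The denominator of $\Lambda_k$ is intractable, but it is the same for all methods. Given methods $j=1,2,\dots$, the average

$$Q_k^{\rm av}\ \propto\ \sum_j2^{-j}\Big(\prod_{i\le k}Z_i(Q_{i-1}^{(j)})\Big)Q_k^{(j)}$$

uses only their own evidence terms.

**Corollary 1.** Assume A.1–A.3.

(a) Suppose that each method has almost surely finite total cost. Then $d(P_k,Q_k^{\rm av})\to0$ almost surely on the event that the error of at least one method decays.

(b) Consider an inverse problem, summable tolerances $a_k$, and times $0=t_1<t_2<\cdots$. Let the deterministic method $j$ copy method 1 before $t_j$ and reset $Q_{t_j}^{(j)}=P_0$. Afterwards, let it use only the data that follow $t_j$, with $\alpha_k\le a_k$. Then $d(P_k,Q_k^{\rm av})\to0$ with probability one.

*Proof.* See Appendix D.1.

The restart times in (b) may be arbitrarily sparse, and only finitely many runs differ at any step.

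### 4.3 Unbounded drifts

The state bias can be charged quadratically even when $\eta=0$, at the price of a weight. Choose a probability measure $\mu_k^w$ on $\mathcal X$, measurably in $w$ and $\mathcal F_k$, and put

$$\omega_k(x,w)=1+\chi^2\big(\mu_k^w\,\|\,T_{k+1}(\cdot,x,w)\big).$$

Theorems 1 and 2 remain true if the second entry of the minimum in Definition 2 is replaced by

$$\alpha_k+5\iint\omega_k\Big(\sqrt{dQ_k^{*w}}-\sqrt{d\bar Q_k^w}\Big)^2\,(q_k^*\wedge\bar q_k)(dw).$$

The justification follows Lemma 3. For transitions $\mathcal N(\Psi(x,w),\Gamma)$ and $\mu_k^w=\mathcal N(z,\Gamma)$, the weight is $\exp(|\Gamma^{-1/2}(\Psi(x,w)-z)|^2)$. We do not claim that this weighted cost is sharp.

### 4.4 Scope

Our probabilities average over the prior. By Fubini's theorem, the almost-sure statements hold for $p_0$-almost every true parameter. They do not cover misspecified data, or particle approximations of a continuous parameter.

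Theorems 1 and 2 include SE, but Theorem 3 does not, because A.4 fails there. When the whole unknown is mixing, the contraction results of Section 1.2.1 need less than summability.

## 5 Application example

### 5.1 Online VI for parameter-state estimation

Consider a deterministic variational method, such as the factorized scheme of Wang and Gorodetsky (2026). The gap between its one-step log-evidence and its evidence lower bound is $\mathrm{KL}(Q_k\|Q_k^*)$. The chain rule splits this gap into

$$\kappa_k^{\rm par}=\mathrm{KL}(q_k\|q_k^*),\qquad\kappa_k^{\rm st}=\int\mathrm{KL}(Q_k^w\|Q_k^{*w})\,q_k(dw).$$

If $\eta>0$, Pinsker's inequality and $d_H^2\le\mathrm{KL}/2$ give

$$c_k\le\sqrt{\kappa_k^{\rm par}/2}+5\kappa_k^{\rm st}/\eta.$$

Theorem 1 applies with this bound. For identifiable $W$, the zero–one law holds whenever the right-hand side is summable. The state gap may therefore be of the order of the square root of the parameter gap without changing the order of the cost.

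### 5.2 Gaussian online VI for inverse problems

**Corollary 2.** Consider an identifiable inverse problem on $\mathbb R^p$ that satisfies A.1 and has a nondegenerate Gaussian prior. Suppose that the Hessian of $\log h_k(y,\cdot)$ is bounded by $K$ and is $K$-Lipschitz in operator norm, uniformly in $k$ and $y$. Let $Q_k=\mathcal N(m_k,\Sigma_k)$ be a deterministic choice of minimizer of $\mathrm{KL}(\cdot\|Q_k^*)$ over all Gaussians.

Then the conclusion of Theorem 2(a) holds almost surely on the event $\sum_k\|\Sigma_k\|_{\rm op}^{3/2}<\infty$.

*Proof.* See Appendix D.2.

The condition holds at the usual rate $\Sigma_k=O(1/k)$. Neither a log-concave likelihood nor a warm start is needed.

## 6 Illustrative example

A standard method shows what happens just beyond the summability threshold. Let $W\sim\mathcal N(0,I_2)$ and $Y_k\mid W\sim\mathcal N(W,J^{-1})$, where

$$J=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad0<r<\tfrac12.$$

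Apply online VI with diagonal Gaussians. By induction, $Q_k^*$ has precision $kI+J$, while $Q_k$ has the same mean and precision $(k+1)I$. Hence $\alpha_k\asymp1/k$.

The true precision is $I+kJ$. Along the eigenvectors of $J$, the variance ratios tend to $\theta=1\pm r$. The learning error is therefore eventually bounded away from 0.

Along such an eigenvector, the mean squared distance $v_k$ from the mean of $Q_k$ to $W$ satisfies

$$v_0=1,\qquad v_k=\frac{k^2v_{k-1}+\theta}{(k+\theta)^2}.$$

Induction gives $(k+1)v_k\le\max\{1,\theta/(2\theta-1)\}$. Thus $\sqrt k$ times the difference of the means of $P_k$ and $Q_k$ is bounded in $L^2$. By Fatou's lemma, it almost surely does not tend to infinity. Since $k$ times each covariance has a nondegenerate limit, the error does not tend to 1 either.

With increments of order $1/k$, the zero–one law fails on almost every data sequence.

## 7 Conclusions

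In the well-specified, identifiable models of Theorem 3, three series decide whether decay of the learning error can be guaranteed. Parameter bias must be summable, while state bias and sampling noise need only be square-summable. Within these limits, a method ends either asymptotically exact or asymptotically singular to the true posterior, and its cumulative evidence distinguishes the two cases. The exact state tolerance for dynamics with $\eta=0$ remains open.

## Appendix A. Proof of Theorem 1

### A.1 The one-step inequality

For finite measures $R,N$ with densities $r,n$ relative to a common measure, define, with $0/0=0$,

$$A(R,N)=\int\frac{rn}{r+n},\qquad\Delta(R,N)=\int\frac{(r-n)^2}{r+n}=|R|+|N|-4A(R,N).$$

The second quantity is the Vincze–Le Cam divergence. Pointwise minimization gives

$$A(R,N)=\inf_{0\le g\le1}\Big\{\int g^2\,dN+\int(1-g)^2\,dR\Big\}.\tag{1}$$

Pointwise comparison and the Cauchy–Schwarz inequality give

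$$\tfrac12|R\wedge N|\le A\le|R\wedge N|,\qquad\Delta\ge\int(\sqrt r-\sqrt n)^2,\qquad\Delta\ge\frac{\|R-N\|^2}{|R|+|N|}.\tag{2}$$

In Lemmas 1 and 2, fix $w$ and a transition kernel $T$. For bounded $g$, write $u=Tg$ and $v=T(g^2)-u^2$.

**Lemma 1.** If $\eta>0$, there is a constant $u_0$ such that, with $\omega=1/\eta$,

$$(u(x)-u_0)^2\le\omega\,v(x)\qquad\text{for all }x.\tag{3}$$

*Proof.* The minimum of the transition laws from $x$ and $x'$ has mass at least $\eta$. Apply the triangle inequality in its $L^2$ space to $(g-u(x'))-(g-u(x))$. This gives

$$\sqrt\eta\,|u(x)-u(x')|\le\sqrt{v(x)}+\sqrt{v(x')}.$$

Hence $\sup(u-\sqrt{v/\eta})\le\inf(u+\sqrt{v/\eta})$. Take $u_0$ between these two numbers. ∎

**Lemma 2.** Let $0\le g\le1$, and suppose that (3) holds with a weight $\omega\ge1$, possibly depending on $x$. For probability measures $\mu^*,\mu$ on $\mathcal X$,

$$\int T(g^2)\,d\mu\ge\int u^2\,d\mu^*-5\int\omega\big(\sqrt{d\mu^*}-\sqrt{d\mu}\big)^2.$$

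*Proof.* We may take $u_0\in[0,1]$. Then $\psi=u^2-u_0^2$ satisfies $|\psi|\le1$ and $\psi^2\le4\omega v$. Let $a^2$ and $b^2$ be densities of $\mu^*$ and $\mu$, with $a,b\ge0$. Pointwise,

$$\psi(a^2-b^2)=2\psi b(a-b)+\psi(a-b)^2\le\frac{\psi^2b^2}{4\omega}+(4\omega+1)(a-b)^2\le vb^2+5\omega(a-b)^2.$$

Integrate. The constant $u_0^2$ cancels because the two masses agree. ∎

Let $U_{k+1}=\tilde F_{k+1}/Z_{k+1}(P_k)$, which is a random linear map. Put $N_k=\Lambda_kQ_k^*$. Then

$$P_{k+1}=U_{k+1}P_k,\qquad N_{k+1}=\Lambda_kU_{k+1}Q_k,\qquad N_1=P_1.$$

**Lemma 3.** For every $\mathcal F_k$-measurable finite measure $R$,

$$\mathbb E[A(U_{k+1}R,N_{k+1})\mid\mathcal F_k]\ge A(R,N_k)-\Lambda_kc_k,\tag{4}$$

$$\mathbb E[\Delta(U_{k+1}R,N_{k+1})\mid\mathcal F_k]\le\Delta(R,N_k)+4\Lambda_kc_k.\tag{5}$$

*Proof.* By homogeneity we may take $\Lambda_k=1$. Write $T=T_{k+1}$.

*Observation.* Given $\mathcal F_k$ and $\xi_k$, the density of $Y_{k+1}$ is $Z_{k+1}(P_k)$. Since $A$ is pointwise homogeneous and $\int h_{k+1}\,d\lambda=1$,

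$$\mathbb E[A(U_{k+1}R,U_{k+1}Q_k)\mid\mathcal F_k,\xi_k]=A(RT,Q_kT).$$

For the same reason, $U_{k+1}$ preserves mass in conditional mean. So (5) follows from (4).

*Noise.* For $r,q,\bar q\ge0$ with $r>0$,

$$\frac{rq}{r+q}-\frac{r\bar q}{r+\bar q}-\frac{r^2(q-\bar q)}{(r+\bar q)^2}=-\frac{r^2(q-\bar q)^2}{(r+q)(r+\bar q)^2}\ge-\frac{(q-\bar q)^2}{q+\bar q}\ge-2(\sqrt q-\sqrt{\bar q})^2.$$

Fix a $[0,1]$-valued version $\bar g$ of $d(RT)/d(RT+\bar Q_kT)$. It does not depend on $\xi_k$. With $\bar g^2$ in place of $r^2/(r+\bar q)^2$, the inequality between the outer terms also holds where $r=0$. Integration gives

$$A(RT,Q_kT)\ge A(RT,\bar Q_kT)+\int\bar g^2\,d(Q_kT-\bar Q_kT)-4d_H^2(Q_kT,\bar Q_kT).$$

The middle term has conditional mean zero, and $T$ does not increase $d_H$. Therefore

$$\mathbb E[A(RT,Q_kT)\mid\mathcal F_k]\ge A(RT,\bar Q_kT)-4\sigma_k^2.$$

*Bias.* Let $g:\mathcal X\times\mathcal W\to[0,1]$ be measurable, and let $u=Tg$. Jensen's inequality gives $T((1-g)^2)\ge(1-u)^2$ and

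$$\int T(g^2)\,d\bar Q_k\ge\int u^2\,dQ_k^*-d_{TV}(Q_k^*,\bar Q_k).$$

If $\eta>0$, apply Lemmas 1 and 2 for each $w$ and integrate against $q_k^*\wedge\bar q_k$, which has mass $1-\alpha_k$. Since $0\le u\le1$, this gives

$$\int T(g^2)\,d\bar Q_k\ge\int u^2\,dQ_k^*-\alpha_k-10\beta_k^2/\eta.$$

Using (1) on both sides, we obtain $A(RT,\bar Q_kT)\ge A(R,Q_k^*)-(c_k-4\sigma_k^2)$. The three steps together prove (4). ∎

For the weight of Section 4.3, the Cauchy–Schwarz inequality gives (3) with $u_0=\int g\,d\mu_k^w$. So Lemma 3 holds for the weighted cost too. The proofs of Theorems 1 and 2 use only Lemma 3 and the fact that a finite total cost forces $d(Q_k^*,Q_k)\to0$. The latter persists because $\omega_k\ge1$.

### A.2 Completion of the proof

We use the following maximal inequality. Let $S_k\ge0$ be adapted, with $S_m=0$ and $\mathbb E[S_{k+1}\mid\mathcal F_k]\le S_k+e_k$, where $e_k\ge0$. Stopping at the first passage above $t>0$ gives

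$$\mathbb P\Big(\sup_{k\ge m}S_k>t\Big)\le\frac1t\sum_{k\ge m}\mathbb E\,e_k.\tag{6}$$

Put $V_k=\min\{1,\Delta(P_k,N_k)\}$, so that $V_1=0$. If $V_k<1$, then (2) gives $(1-\Lambda_k)^2<1+\Lambda_k$, that is, $\Lambda_k<3$. By (5),

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+12c_k.$$

This inequality is trivially true when $V_k=1$.

Let $\rho$ be the affinity of $P_k$ and $Q_k^*$. By (2),

$$\Delta(P_k,N_k)\ge1+\Lambda_k-2\rho\sqrt{\Lambda_k}\ge1-\rho^2.$$

Thus $d^2(P_k,Q_k^*)\le V_k$ for both distances, which proves (a).

Apply (6) to $S_k=V_k\mathbf 1\{C_{k-1}\le B\}$ and $e_k=12c_k\mathbf 1\{C_k\le B\}$. Since $\sum e_k\le12B$, we get $\mathbb P(\sup S_k>t)\le12B/t$. Part (b) follows by the triangle inequality.

On $\{\Lambda_\infty=0,\ C_\infty\le B\}$ we have $S_k\to1$, by (2). Letting $t\uparrow1$ proves (c). ∎

## Appendix B. Proofs of Proposition 1 and Theorem 2

### B.1 Proof of Proposition 1

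Applied to bounded functions of $W$, Assumption A.3 gives identifiability.

Conversely, let $W$ be identifiable. Put $\mathcal G_k=\sigma(W,Y_{1:k})$ and $f_k=\mathbb E[f\mid\mathcal G_k,X_k]$. The martingales $\mathbb E[f\mid\mathcal G_k]$ and $\mathbb E[f\mid Y_{1:k}]$ have the same $L^1$ limit. It remains to show that $\mathbb E\operatorname{Var}(f_k\mid\mathcal G_k)\to0$.

Fix $k\ge m$ and work conditionally on $\mathcal G_k$. The Markov structure gives $f_{k+1}=g(X_{k+1})$, where $g(X_{k+1})=\mathbb E[f_k\mid\mathcal G_k,X_{k+1}]$. With $u,v$ as in Lemma 1,

$$\operatorname{Var}f_{k+1}=\operatorname{Var}u(X_k)+\mathbb E\,v(X_k)\ge(1+\eta)\operatorname{Var}u(X_k).$$

Also $\operatorname{Var}f_{k+1}=\operatorname{Cov}(f_k,f_{k+1})=\operatorname{Cov}(f_k,u(X_k))$. The Cauchy–Schwarz inequality now yields

$$\operatorname{Var}f_{k+1}\le\frac{\operatorname{Var}f_k}{1+\eta}.$$

Conditioning further on $Y_{k+1}$ cannot increase the expected variance, so that variance decays geometrically. ∎

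### B.2 Proof of Theorem 2

Let $E=\{C_\infty<\infty\}$. Since $d_{TV}(Q_k^*,\bar Q_k)\le\alpha_k+\sqrt2\beta_k$, this distance tends to zero on $E$. By the conditional Borel–Cantelli lemma, $\sum d_H^2(Q_k,\bar Q_k)<\infty$ almost surely on $E$. It therefore suffices to prove (a) with $Q_k^*$ in place of $Q_k$.

**Step 1: the case $\Lambda_\infty=0$.** Fix $m$ and $B>0$. Define

$$\tau=\inf\{k\ge m:c_m+\dots+c_k>B\},\qquad A_k=A(P_k,N_k/\Lambda_m).$$

Apply (4) with $R=\Lambda_mP_k$ and use the martingale property of $\Lambda$. For $n\ge m$,

$$\mathbb E[A_{n\wedge\tau}\mid\mathcal F_m]\ge A_m-\mathbb E\Big[\frac{\Lambda_n}{\Lambda_m}\sum_{m\le k<n\wedge\tau}c_k\,\Big|\,\mathcal F_m\Big]\ge A_m-B.$$

We have $A_k\le\min\{1,\Lambda_k/\Lambda_m\}$. Letting $n\to\infty$ gives

$$A(P_m,Q_m^*)\le B+\mathbb P\Big(\sum_{k\ge m}c_k>B\,\Big|\,\mathcal F_m\Big)+\mathbb P(\Lambda_\infty>0\mid\mathcal F_m).$$

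Hunt's lemma states that if uniformly bounded $\zeta_m$ converge to $\zeta$ almost surely, then $\mathbb E[\zeta_m\mid\mathcal F_m]\to\mathbb E[\zeta\mid\mathcal F_\infty]$ almost surely (see Blackwell and Dubins, 1962). So both probabilities tend to zero on $E\cap\{\Lambda_\infty=0\}$. Since $B$ is arbitrary, $A(P_m,Q_m^*)\to0$ there. By (2), $d_{TV}(P_m,Q_m^*)\to1$.

**Step 2: exact continuations merge.** Fix $m$. Let $R_m=N_m$ and $R_{k+1}=U_{k+1}R_k$. We claim that

$$\big\|R_k-|R_k|P_k\big\|\to0\qquad\text{almost surely}.\tag{7}$$

The variable $f=(dN_m/dP_m)(\bar X_m)$ has mean one. Bayes' rule gives $R_k(G)=\mathbb E[f\mathbf 1\{\bar X_k\in G\}\mid\mathcal F_k]$. The expectation of the norm in (7) is therefore

$$\mathbb E\,\big|\mathbb E[f\mid\mathcal F_k,\bar X_k]-\mathbb E[f\mid\mathcal F_k]\big|.$$

This tends to zero by A.3, after truncating $f$ and conditioning on the seeds.

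For each $t\ge0$, the process $\|R_k-tP_k\|$ is a supermartingale, because $\mathbb E[\|U_{k+1}\mu\|\mid\mathcal F_k]=\|\mu T_{k+1}\|\le\|\mu\|$ for $\mathcal F_k$-measurable signed $\mu$. Its infimum $D_k$ over rational $t\ge0$ is also a supermartingale, and

$$D_k\le\big\|R_k-|R_k|P_k\big\|\le2D_k.$$

Hence $D_k$ converges almost surely and its limit is zero. This proves (7).

**Step 3: the case $\Lambda_\infty>0$.** Fix $B>0$, and put

$$r_m=\sum_{k\ge m}\mathbb E\big[\Lambda_kc_k\mathbf 1\{C_k\le B\}\big].$$

The martingale property gives $r_1\le B$, so $r_m\to0$.

Apply (5) and (6) to $S_k=\Delta(R_k,N_k)\mathbf 1\{C_{k-1}\le B\}$. On $\{C_\infty\le B\}$, outside an event of probability at most $4r_m/t$, we have $\Delta(R_k,N_k)\le t$ for all $k\ge m$.

In that case $x=\|R_k-N_k\|$ satisfies $x^2\le t(2\Lambda_k+x)$, by (2). Hence $x\le t+\sqrt{2t\Lambda_k}$, and (7) gives

$$\limsup_k\|N_k-\Lambda_kP_k\|\le2t+2\sqrt{2t\Lambda_\infty}.$$

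This inequality does not involve $m$. Let $m\to\infty$, then $t\downarrow0$, then $B\to\infty$. We find that $\Lambda_k\,d_{TV}(P_k,Q_k^*)\to0$ almost surely on $E$, which completes the proof of (a).

**Step 4: necessity of A.3.** Suppose that A.3 fails for some $m$ and $f$. Rescale so that $|f|\le\frac12$. Take $Q_m\propto(1+f)P_m$ and update exactly at all other steps. For $k\ge m$,

$$\frac{dQ_k}{dP_k}(\bar X_k)=\frac{1+\mathbb E[f\mid Y_{1:k},\bar X_k]}{1+\mathbb E[f\mid Y_{1:k}]}\ge\frac13.$$

So $d_{TV}(P_k,Q_k)\le\frac23$. Its expectation is at least one third of the quantity in A.3, and hence does not tend to zero. Bounded convergence proves (b). ∎

## Appendix C. Proof of Theorem 3

Part (a) follows from Proposition 1, Theorem 1(c) and Theorem 2(a).

For (b) and (c), we treat each divergent series separately and set the other two errors to zero. Discarding the first $m$ terms does not affect divergence. By A.4, there is a measurable $\varphi:\mathcal W\to[0,1]$ that is uniformly distributed under $p_0$. Its law is continuous under every measure that is absolutely continuous with respect to $p_0$.

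### C.1 Noise: $\sum s_k^2=\infty$

When $s_k>0$, put $n_k=\lceil s_k^{-2}\rceil+1$. Use quantiles of $\varphi$ to split $\mathcal W$ into $n_k$ sets of equal $q_k^*$-mass. Delete one of them uniformly at random and renormalize. Then

$$\bar Q_k=Q_k^*,\qquad\sigma_k^2=1-\sqrt{1-1/n_k}\le s_k^2.$$

Let $\delta_k$ be the deleted mass, which is $1/n_k$ at these steps and zero at exact steps. Then $\sum\delta_k=\infty$.

The output $Q_k$ is $P_k$ conditioned on the set $S_k$ of surviving parameters, so $d_{TV}(P_k,Q_k)=1-p_k(S_k)$. Moreover,

$$p_k(S_k)=(1-\delta_k)p_k(S_{k-1}),\qquad\mathbb E[p_{k+1}(S_k)\mid\mathcal F_k,\xi_k]=p_k(S_k).$$

Thus $p_k(S_k)$ is a nonnegative supermartingale with mean $\prod_{j\le k}(1-\delta_j)\to0$. The learning error tends to 1 almost surely.

The same computation applies to deterministic deletion of masses $a_k$. Together with Theorem 2(a), it gives the formula in Section 4.1.

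### C.2 Labels and stages

Let the *label* $\ell_i(w)$ be the fractional part of $i\varphi(w)$. By Fejér's lemma on rapidly oscillating periodic functions, for every finite $\mu\ll p_0$ and every interval $J\subset[0,1)$,

$$\mu(\ell_i\in J)\longrightarrow|J|\,|\mu|\qquad(i\to\infty).\tag{8}$$

The remaining two methods are deterministic and are built in stages. Suppose that the method is defined before a step $n>m$, and let $\varepsilon\in(0,\frac12)$. We extend it to a later step $n'$, at which it is exact, so that

$$\mathbb E\,d_{TV}(P_{n'},Q_{n'})\ge1-6\varepsilon.\tag{9}$$

Use $\varepsilon=2^{-j-1}$ in stage $j$. The quantities $1-d_{TV}$ at the ends of the stages then have summable expectations, so they tend to zero almost surely. It remains to construct one stage.

### C.3 Parameter bias: $\sum a_k=\infty$

Choose $n'$ with $\exp(-\sum_{n\le k<n'}a_k)\le\varepsilon^2$. At each step $k\in[n,n')$, multiply $Q_k^*$ by $e^{-a_k}$ on $\{\ell_i\ge\varepsilon\}$ and renormalize.

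The log-density ratio lies in an interval of length $a_k$ that contains zero. Hence $\alpha_k\le1-e^{-a_k}\le a_k$. Hoeffding's lemma gives $\mathrm{KL}(Q_k^*\|Q_k)\le a_k^2/8$, and so $d_H(Q_k^*,Q_k)\le a_k$.

The factors depend only on $w$, so they commute with the exact updates. Apply (8) to the marginal of the exact continuation of $Q_n^*$, and to $p_{n'}$. Almost surely,

$$\limsup_iq_{n'}(\ell_i\ge\varepsilon)\le\varepsilon^2/\varepsilon=\varepsilon,\qquad p_{n'}(\ell_i\ge\varepsilon)\to1-\varepsilon.$$

By Fatou's lemma, (9) holds for a large enough deterministic $i$. This also proves (c).

### C.4 State bias: $\sum b_k^2=\infty$

This method never alters the parameter marginal. It corrupts the conditional state law on small sets of parameters, and the subsequent likelihoods reweight those sets.

**Step 1: runs for a fixed parameter.** For each $w$, a *run* starts from $Q_n^{*w}$. At step $k$ it selects a state law $\mu_k$, which is then updated exactly with the parameter fixed at $w$. Let $Z^w$ denote the evidence for that fixed parameter, and put

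$$M_k(w)=\prod_{j=n}^{k-1}\frac{Z_{j+1}^w(\mu_j)}{Z_{j+1}^w(P_j^w)}.$$

The process $M_k(W)$ is a nonnegative $(\mathcal G_k)$-martingale with $M_n=1$.

The undisturbed run always keeps its current law. Its ratio is

$$M_k^0(W)=\mathbb E\Big[\frac{dQ_n^{*W}}{dP_n^W}(X_n)\,\Big|\,\mathcal G_k\Big].$$

The density is positive by A.1, so $\inf_kM_k^0(W)>0$ almost surely. Choose $\kappa\in(0,1)$ and an integer $L$ such that

$$\mathbb P\Big(\inf_kM_k^0(W)<\kappa\Big)\le\varepsilon,\qquad\mathbb E(1-\gamma(W)^2)^L\le\varepsilon^2\sqrt\kappa.$$

Put $K=1/(\kappa\varepsilon)$.

**Step 2: strikes.** A *strike* at step $k$ replaces the current law by the point mass at $x_k'(w)$ or at $x_k''(w)$. It takes the one whose predictive law for $Y_{k+1}$ is farther from the true predictive law given $w$. By A.5, that distance is at least $\gamma(w)$. At a strike, therefore,

$$\mathbb E\big[\sqrt{M_{k+1}(W)/M_k(W)}\mid\mathcal G_k\big]\le1-\gamma(W)^2.$$

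At any other step, this conditional mean is at most 1.

For a set of steps $I\subset[n,n')$, run $I$ strikes at those $k\in I$ at which its ratio satisfies $M_k^I(w)\le KM_k^0(w)$. We claim that if $I$ has at least $L$ elements, then

$$\mathbb P\big(M_{n'}^I(W)>\varepsilon^2M_{n'}^0(W)\big)\le3\varepsilon.\tag{10}$$

By Doob's maximal inequality, outside an event of probability at most $2\varepsilon$ we have both $\sup M^I(W)\le1/\varepsilon$ and $\inf M^0(W)\ge\kappa$. All scheduled strikes then occur.

Dividing $\sqrt{M_k^I(W)}$ by one factor $1-\gamma(W)^2$ for each earlier strike gives a supermartingale. Hence

$$\mathbb E\big[\sqrt{M_{n'}^I(W)};\ \text{all strikes occur}\big]\le\mathbb E(1-\gamma(W)^2)^L\le\varepsilon^2\sqrt\kappa.$$

By Markov's inequality, the probability that all strikes occur and $M_{n'}^I(W)>\kappa\varepsilon^2$ is at most $\varepsilon$. This proves (10).

**Step 3: assigning runs to labels.** Since $\sum b_k^2=\infty$, there are $n'$ and possibly empty intervals $J_k\subset[\varepsilon,1)$, for $n\le k<n'$, such that:

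- $|J_k|\le\varepsilon b_k^2/(2K)$, and $J_k$ is empty when $b_k=0$;
- every point of $[\varepsilon,1)$ belongs to at least $L$ of these intervals.

Put $I(t)=\{k:t\in J_k\}$. This map is piecewise constant with finitely many pieces, and $I(t)$ is empty for $t<\varepsilon$.

Candidate $i$ uses run $I(\ell_i(w))$ at the parameter $w$. With $g=dq_n^*/dp_n$, its parameter marginal is

$$q_k(dw)\ \propto\ M_k^{I(\ell_i(w))}(w)\,g(w)\,p_k(dw).$$

Each measure $M_k^Ig\,p_k$ is almost surely finite and does not depend on $i$, so (8) applies to it. Put $z_k=\int M_k^0g\,dp_k>0$. Because the labels below $\varepsilon$ are undisturbed, the normalizing constant has a limit of at least $\varepsilon z_k$.

**Step 4: checking the tolerances and the error.** The unnormalized mass struck at step $k$ is at most

$$K\int\mathbf 1\{\ell_i\in J_k\}M_k^0g\,dp_k\longrightarrow K|J_k|z_k.$$

Since $d_H\le1$, we get $\limsup_i\beta_k^2\le b_k^2/2$. So, for almost every data sequence, candidate $i$ meets all tolerances of the stage once $i$ is large.

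Define

$$G_i=\big\{w:\ \ell_i(w)\ge\varepsilon,\ \ M_{n'}^{I(\ell_i(w))}(w)\le\varepsilon^2M_{n'}^0(w)\big\}.$$

The unnormalized mass of $G_i$ is at most $\varepsilon^2z_{n'}$, so $\limsup_iq_{n'}(G_i)\le\varepsilon$. On the other hand, (8) gives

$$p_{n'}(G_i)\longrightarrow\int_\varepsilon^1p_{n'}\big(M_{n'}^{I(t)}\le\varepsilon^2M_{n'}^0\big)\,dt.$$

By (10), this limit has expectation at least $(1-\varepsilon)(1-3\varepsilon)\ge1-4\varepsilon$.

Let the actual method follow candidate $i$ until a tolerance would be violated, and update exactly for the rest of the stage. It always meets the tolerances. For almost every data sequence, it agrees with the candidate when $i$ is large. Fatou's lemma gives

$$\liminf_i\mathbb E\,d_{TV}(P_{n'},Q_{n'})\ge1-5\varepsilon.$$

So (9) holds for some deterministic $i$. ∎

## Appendix D. Proofs of the corollaries

### D.1 Proof of Corollary 1

(a) By convexity,

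$$d_{TV}(P_k,Q_k^{\rm av})\le\frac{\sum_j2^{-j}\Lambda_k^{(j)}\,d_{TV}(P_k,Q_k^{(j)})}{\sum_j2^{-j}\Lambda_k^{(j)}}.$$

Every term of the numerator tends to zero, by Theorem 2(a). Doob's inequality gives $\mathbb P(\sup_k\Lambda_k^{(j)}>j^2)\le j^{-2}$. Hence $\sum_j2^{-j}\sup_k\Lambda_k^{(j)}<\infty$ almost surely, and the numerator tends to zero by dominated convergence.

If the error of method $j$ decays, then $\Lambda_\infty^{(j)}>0$, so the denominator stays bounded away from zero.

(b) Each method has finite total cost. With $t=t_j$ and $k>t$,

$$\frac{\Lambda_k^{(j)}}{\Lambda_t^{(j)}}=\frac{\prod_{i=t+1}^kZ_i(Q_{i-1}^{(j)})}{p(Y_{t+1:k})}\cdot\mathbb E\Big[\frac{dP_0}{dP_t}(W)\,\Big|\,Y_{1:k}\Big],$$

where $p(Y_{t+1:k})$ is the marginal density of those observations.

The second factor has a positive limit. The first is the evidence ratio of the inverse problem with prior $P_0$ and data $Y_{t+1},Y_{t+2},\dots$. By Theorem 1(c), its limit is positive with probability at least $1-12\sum_{k>t_j}a_k$.

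Letting $j\to\infty$ shows that almost surely some $\Lambda_\infty^{(j)}$ is positive. Now apply Theorem 2(a) and part (a). ∎

### D.2 Proof of Corollary 2

Put $s^2=\|\Sigma_{k-1}\|_{\rm op}$. On the stated event, eventually $Ks^2\le\frac12$. The negative log-density of $Q_k^*$ then has Hessian at least $I/(2s^2)$.

Let $G$ be the Laplace approximation of $Q_k^*$ at its mode $\hat w$. Its covariance is at most $2s^2I$, and Taylor's theorem gives

$$\big|\nabla\log(dG/dQ_k^*)(w)\big|\le\tfrac12K|w-\hat w|^2.$$

The inequality of Bakry and Émery (1985) states that if the negative log-density of $\mu$ has Hessian at least $\theta I$, then $\mathrm{KL}(G\|\mu)\le(2\theta)^{-1}\int|\nabla\log(dG/d\mu)|^2\,dG$. Therefore

$$\mathrm{KL}(Q_k\|Q_k^*)\le\mathrm{KL}(G\|Q_k^*)\le\tfrac14K^2s^2\cdot3(2ps^2)^2=3p^2K^2s^6.$$

Pinsker's inequality gives $\alpha_k\le2pKs^3$, so $C_\infty<\infty$. Proposition 1 and Theorem 2(a) complete the proof. ∎
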